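# A Computational Phase Transition for the Smoothed Holevo Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing method of Sutter, Sutter, Mohajerin Esfahani and Renner replaces the Holevo capacity by a quantity in which an input ensemble pays $\nu$ times its relative entropy to a reference ensemble. We ask how small $\nu$ can be made before this quantity becomes hard to compute. For the Haar reference ensemble and input dimension $N$, the threshold is $\nu\sim(\ln N)/N$. If $\nu N\ge\ln N+6$, a randomized algorithm approximates the smoothed capacity of every channel to within $\varepsilon$, in time polynomial in the dimensions and in $1/\varepsilon$. If $\nu N\le\ln N-\ln\ln N-9$, approximation to within $N^{-2}$ is $\mathsf{NP}$-hard. We also locate the threshold for sampling the Gibbs ensemble that the method needs for its gradient. If the Gibbs potential varies by at most $R\le N^{1/8}$, approximate sampling takes polynomial time for $\nu N\ge R+3$, whereas a general polynomial-time sampler for $\nu N\le R-1$ would imply $\mathsf{NP}=\mathsf{RP}$. The algorithms rest on a dimension-free bound for the Hessian of the output entropy.

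## I. Introduction

Suppose that a sender encodes classical messages into product states and transmits them through a quantum channel with input dimension $N$ and output dimension $M$. The best achievable rate is the *Holevo capacity*. It is $\mathsf{NP}$-hard to compute to inverse polynomial accuracy [2], and under a stronger complexity assumption it is hard even to constant accuracy [3].

Sutter et al. [1] approach this problem with a *universal encoder*, which turns all pure input states into the letters of a continuous alphabet. They then apply Nesterov's smoothing [4], with a parameter $\nu>0$, to the dual program. The remaining difficulty is an integral against a Gibbs ensemble of pure states. Uniform sampling gives them a polynomial running time when the Gibbs potential has Lipschitz constant $O(N^{-3/2})$. They leave open for which channels the Gibbs ensemble can be sampled directly.

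In this article we fix attention on $\nu$ and allow all channels. For very large $\nu$ the Gibbs ensemble is nearly uniform, and for very small $\nu$ the smoothed problem is the original one. Where does the hardness set in? We answer this for the encoder that induces the Haar measure.

- For $\nu N\ge\ln N+6$, the smoothed capacity of every channel can be approximated to inverse polynomial accuracy in randomized polynomial time (Theorem IV.3).
- For $\nu N\le\ln N-\ln\ln N-9$, approximating it to within $N^{-2}$ is $\mathsf{NP}$-hard (Theorem V.3).
- For $\nu N\le(1-\delta)\ln N$ with $\delta>0$ fixed, approximating it to constant accuracy is as hard as approximating the Holevo capacity, up to a constant factor in the error (Theorem V.4).
- For Gibbs potentials of oscillation at most $R\le N^{1/8}$, the threshold for sampling lies between $\nu N=R-1$ and $\nu N=R+3$, unless $\mathsf{NP}=\mathsf{RP}$ (Theorems III.3 and V.5).

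The positive results concern the smoothed capacity. They do not approximate the Holevo capacity itself.

The later Blahut–Arimoto type methods [5, 6] have guarantees for finite input alphabets and do not treat this integral. Efficient samplers are known when the potential is a quadratic form [7, 8], which is the case of the identity channel. For the partial trace, ensembles weighted by entanglement entropy and their thermodynamic transitions were studied in [9, 10]. Our sampling threshold is analogous to the spectral threshold for Ising models [11, 12]. We know of no earlier computational threshold for general quantum channels. The main new tool is Proposition III.1, which starts from a second-derivative formula of Gour and Friedland [13].

*Notation.*—Logarithms are natural. We write $H$ for the von Neumann entropy and $D$ for the relative entropy of states or measures. Their binary versions are $h(t)$ and $d(t\|s)$, and we use $h(t)\le2\sqrt{t(1-t)}$. A pure state is written $\psi=|\psi\rangle\langle\psi|$. The Haar measure on the pure states of $\mathbb C^N$, $N\ge2$, is $\mu=\mu_N$. An *ensemble* is a probability measure $p$ on pure states, and its mean is $\bar\rho_p$. A channel $\Phi$ is given by its Choi matrix, and we restrict its output space so that $\Phi(\mathbf 1)\succ0$. Running times count arithmetic operations, eigendecompositions and random draws; see Remark IV.4 for bit complexity.

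*Structure.*—Section II defines the smoothed capacity. Section III constructs the sampler, and Section IV uses it to approximate the smoothed capacity. Section V contains the hardness results, and Section VI concludes. The longer proofs are in the appendices.

## II. The Smoothed Holevo Capacity

The Holevo quantity of an ensemble is $I(p,\Phi)=H(\Phi(\bar\rho_p))-\int H(\Phi(\psi))\,\mathrm dp$, and the Holevo capacity is $C_{\mathcal X}(\Phi)=\max_pI(p,\Phi)\le\ln N$.

**Definition II.1** (Smoothed Holevo capacity). For $\nu>0$,
$$C_\nu(\Phi):=\sup_p\,\{I(p,\Phi)-\nu D(p\|\mu)\}.$$

For a Hermitian matrix $\lambda$ on the output space, define the Gibbs potential, its free energy and the Gibbs ensemble by
$$f_\lambda(\rho):=\operatorname{tr}[\Phi(\rho)\lambda]-H(\Phi(\rho)),\qquad G_\nu(\lambda):=\nu\ln\int e^{f_\lambda/\nu}\,\mathrm d\mu,\qquad \frac{\mathrm dQ_{\lambda,\nu}}{\mathrm d\mu}\propto e^{f_\lambda/\nu}.$$
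Then $\nabla G_\nu(\lambda)=\int\Phi(\psi)\,\mathrm dQ_{\lambda,\nu}$. We write $\operatorname{osc}f_\lambda$ for the maximum minus the minimum of $f_\lambda$ over pure states. The Gibbs variational principle states that
$$G_\nu(\lambda)=\max_p\Big\{\int f_\lambda\,\mathrm dp-\nu D(p\|\mu)\Big\},\tag{1}$$
with maximizer $Q_{\lambda,\nu}$. If $\lambda=-\ln\sigma$ for a state $\sigma\succ0$, then $f_\lambda(\psi)=D(\Phi(\psi)\|\sigma)$ and $\int f_\lambda\,\mathrm dp\ge I(p,\Phi)$. Hence
$$C_\nu(\Phi)\le G_\nu(-\ln\sigma).\tag{2}$$
By Lemma IV.1 below, the infimum over $\sigma$ equals $C_\nu(\Phi)$. This is the smoothed dual program of [1], with the Haar measure as reference and without a norm bound on $\lambda$.

We use two elementary facts. First, $f_\lambda$ is convex, and the entropy of a mixture exceeds the average entropy by at most the entropy of the weights. So if $\bar\rho_p=(1-\tau)\psi+\tau u$, then
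$$\int f_\lambda\,\mathrm dp\ \ge\ f_\lambda(\bar\rho_p)\ \ge\ (1-\tau)f_\lambda(\psi)+\tau f_\lambda(u)-h(\tau).\tag{3}$$
Second, the *$r$-cap* $\{\psi:\operatorname{tr}[\psi v]\ge1-r\}$ around a pure state $v$ has Haar measure $r^{N-1}$. The uniform ensemble on it has mean $(1-r)v+r\mathbf 1/N$.

**Lemma II.2** (Smoothing error). For $0<r<1$,
$$C_{\mathcal X}(\Phi)\ge C_\nu(\Phi)\ge(1-r)C_{\mathcal X}(\Phi)-h(r)-\nu N\ln(1/r).$$

*Proof.* Replace each state of an optimal ensemble by a uniform state from its $r$-cap. The new ensemble has relative entropy at most $N\ln(1/r)$. By concavity of $H$, its Holevo quantity is at least that of the ensemble of cap means. The two entropy bounds behind (3) show that the latter is at least $(1-r)C_{\mathcal X}(\Phi)-h(r)$. ∎

The lower bound can be positive only if $\nu N<C_{\mathcal X}(\Phi)\le\ln N$. To leading order, the computational threshold is therefore where this guarantee first becomes informative.

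**Remark II.3** (Choice of encoder). The example encoder in [1] uses the Lebesgue measure on spherical angles, which is not the Haar measure. With that reference measure, hardness begins much earlier. A channel that erases all but the first $n$ coordinates depends on only $2n-1$ angles. Perturbing these by at most $\nu$ shows that the smoothing error is $O(\nu n\ln(M/\nu))$, whatever $N$ is. Padding the instances of [2] then gives $\mathsf{NP}$-hardness at inverse polynomial accuracy for $\nu=N^{-\delta}$, for every fixed $\delta>0$.

## III. Sampling from the Gibbs Ensemble

The second derivatives of the entropy are unbounded near singular states. In the direction that matters for sampling, however, they are controlled by the values of the potential.

**Proposition III.1** (Curvature of the output entropy). Let $\psi,u$ be orthogonal pure states with $\Phi(\psi)\succ0$, and let $|\psi_t\rangle=\cos t\,|\psi\rangle+\sin t\,|u\rangle$. Then, for every $\lambda$,
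$$\frac12\frac{\mathrm d^2}{\mathrm dt^2}f_\lambda(\psi_t)\Big|_{t=0}\le f_\lambda(u)-f_\lambda(\psi)+2+\ln2 .$$

*Proof.* The term $\operatorname{tr}[\Phi(\psi_t)\lambda]$ contributes exactly $\operatorname{tr}[(\Phi(u)-\Phi(\psi))\lambda]$, so we may take $\lambda=0$.

A Stinespring dilation maps $|\psi\rangle$ and $|u\rangle$ to matrices $X$ and $Y$, with $M$ rows and at least $M$ columns, such that $\Phi(\psi)=XX^\dagger$ and $\Phi(u)=YY^\dagger$. Choose bases in which $X$ is diagonal with entries $s_i=\sqrt{p_i}$, where $p_1\ge\dots\ge p_M>0$. Then
$$\Phi(\psi_t)=XX^\dagger+tA+t^2(YY^\dagger-XX^\dagger)+O(t^3),\qquad A_{ij}=s_i\overline{Y_{ji}}+s_jY_{ij}.$$
The second-order expansion of the entropy [13, Thm. 3] gives
$$\frac12\frac{\mathrm d^2}{\mathrm dt^2}f_0(\psi_t)\Big|_{t=0}=H(\Phi(\psi))+\sum_{i,j}|Y_{ij}|^2\ln p_i+\frac12\sum_{i,j\le M}\frac{\ln p_i-\ln p_j}{p_i-p_j}|A_{ij}|^2,\tag{4}$$
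where the quotient is $1/p_i$ if $p_i=p_j$.

By Cauchy–Schwarz, $|A_{ij}|^2\le(s_i+s_j)(s_i|Y_{ji}|^2+s_j|Y_{ij}|^2)$. With $x_{ij}=s_i/s_j$, the last term of (4) is thus at most
$$\sum_{i,j\le M}|Y_{ij}|^2\,\frac{2\ln x_{ij}}{x_{ij}-1}\le\sum_{i,j\le M}|Y_{ij}|^2\big(2+\max\{0,\ln p_j-\ln p_i\}\big).$$
Here we used $\frac{\ln x}{x-1}\le1+\max\{0,-\ln x\}$. Consequently (4) is at most
$$H(\Phi(\psi))+2+\sum_{k\le M}w_k\ln p_k,\qquad w_k:=\sum_{\min\{i,j\}=k}|Y_{ij}|^2 .$$

Let $q_1\ge q_2\ge\cdots$ be the eigenvalues of $\Phi(u)$, padded with zeros, and put $\hat q_k=q_{2k-1}+q_{2k}$. Keeping only the first $k$ rows and the first $k$ columns of $Y$ gives a matrix of rank at most $2k$. By the Eckart–Young theorem, the discarded entries have squared norm at least $\sum_{l>2k}q_l$. Hence $w_1+\dots+w_k\le\hat q_1+\dots+\hat q_k$, with equality for $k=M$. Since $\ln p_k$ is non-increasing, summation by parts yields
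$$\sum_kw_k\ln p_k\le\sum_k\hat q_k\ln p_k\le\sum_k\hat q_k\ln\hat q_k\le-H(\Phi(u))+\ln2 .\qquad∎$$

**Corollary III.2** (Poincaré inequality). If $\operatorname{osc}f_\lambda\le R$ and $\nu N\ge R+3$, then $Q=Q_{\lambda,\nu}$ satisfies
$$\operatorname{Var}_Q(\phi)\le\frac{2(R+3)}N\int|\nabla\phi|^2\,\mathrm dQ$$
for every smooth function $\phi$ on pure states, in the Fubini–Study metric.

*Proof.* The curves $\psi_t$ are the unit-speed geodesics of this metric, and its Ricci curvature is $2N$. Suppose first that all outputs are positive definite. Then $f_\lambda$ is smooth, and
$$\operatorname{Ric}-\frac{\nabla^2f_\lambda}{\nu}\ \ge\ 2N-\frac{2(R+2+\ln2)}{\nu}\ \ge\ \frac{2N(1-\ln2)}{R+3}\ >\ \frac N{2(R+3)}.$$
The Bakry–Émery criterion [14] states that a lower bound $\kappa>0$ on the left side gives a Poincaré constant at most $1/\kappa$.

In general, mix $\Phi$ with a vanishing amount of the completely depolarizing channel. The potentials converge uniformly, and the strict inequality absorbs the change in oscillation. ∎

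> **Algorithm 1: Metropolis sampler for $Q_{\lambda,\nu}$**
>
> Set $B=\max\{N,R+3\}$ and $r=1/(8B^3)$. Draw $\psi\sim\mu$ and repeat:
>
> **Step 1:** Draw $\zeta\in\mathbb C^N$ with independent standard normal real and imaginary parts. Let $\psi'$ be the state proportional to $|\psi\rangle+r\zeta$.
>
> **Step 2:** Replace $\psi$ by $\psi'$ with probability $\frac12\min\{1,e^{(f_\lambda(\psi')-f_\lambda(\psi))/\nu}\}$.

**Theorem III.3** (Efficient sampling). Let $\operatorname{osc}f_\lambda\le R$ and $\nu N\ge R+3$. After $\lceil3000B^7(N+\ln\eta^{-1})\rceil$ steps, the state of Algorithm 1 is within total variation distance $\eta$ of $Q_{\lambda,\nu}$. Moreover, $G_\nu(\lambda)$ and $\nabla G_\nu(\lambda)$ can be approximated to within $\varepsilon$, with probability $1-\eta$, in time $\operatorname{poly}(N,M,R,\varepsilon^{-1},\ln\eta^{-1})$.

*Proof.* See Appendix A. ∎

## IV. Approximating the Smoothed Capacity

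To use the sampler, we must minimize (2) while keeping the oscillation of the potential small. We do this with a single-sample version of entropic fictitious play [15].

> **Algorithm 2: Scheme for the smoothed capacity**
>
> Choose an integer $w\ge1$, and set $T=w^2$ and $S_0=20w\mathbf 1$. For $k=1,\dots,T$:
>
> **Step 1:** Put $\rho_{k-1}=S_{k-1}/\operatorname{tr}S_{k-1}$ and $\lambda_k=-\ln\Phi(\rho_{k-1})$.
>
> **Step 2:** Draw $\psi_k\sim Q_{\lambda_k,\nu}$ and put $S_k=S_{k-1}+\psi_k$.
>
> Return an estimate of $G_\nu(\lambda_k)$ for a uniformly random $k\le T$.

**Lemma IV.1** (A priori error). For every $\nu>0$, with exact samples, each $G_\nu(\lambda_k)$ is at least $C_\nu(\Phi)$, and
$$\mathbb E\Big[\frac1T\sum_kG_\nu(\lambda_k)\Big]\le C_\nu(\Phi)+9\sqrt{N/w}.$$

*Proof.* The first claim is (2). Put $T_k=\operatorname{tr}S_k=20wN+k$ and $\sigma_k=\Phi(\rho_k)$. Since $T_k\sigma_k=T_{k-1}\sigma_{k-1}+\Phi(\psi_k)$,
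$$\operatorname{tr}[\Phi(\psi_k)\lambda_k]=T_kH(\sigma_k)-T_{k-1}H(\sigma_{k-1})+T_kD(\sigma_k\|\sigma_{k-1}).$$
By data processing and the bound $D(\rho\|\rho')\le\operatorname{tr}[(\rho-\rho')^2\rho'^{-1}]$, the last term is at most $\operatorname{tr}[\psi_k\rho_{k-1}^{-1}]/T_k\le1/(20w)$.

Let $\hat p$ be the empirical ensemble of $\psi_1,\dots,\psi_T$. The entropy bound for mixtures gives
$$T_TH(\sigma_T)\le T_0H(\sigma_0)+TH(\Phi(\bar\rho_{\hat p}))+2\sqrt{T_0T}.$$
Summing over $k$, we obtain
$$\frac1T\sum_kf_{\lambda_k}(\psi_k)\le I(\hat p,\Phi)+9\sqrt{N/w}.$$
Now subtract $\frac\nu T\sum_kD(Q_{\lambda_k,\nu}\|\mu)$ and take expectations. By (1), the left side becomes $\mathbb E[\frac1T\sum_kG_\nu(\lambda_k)]$. Let $\bar p=\mathbb E\hat p=\mathbb E[\frac1T\sum_kQ_{\lambda_k,\nu}]$. Since $I$ is concave and $D$ is convex, the right side becomes at most $I(\bar p,\Phi)-\nu D(\bar p\|\mu)+9\sqrt{N/w}$. ∎

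The next lemma shows that a Gibbs ensemble cannot avoid any input direction. This keeps the iterates in the region where sampling is efficient.

**Lemma IV.2.** If $\operatorname{osc}f_\lambda+\ln N+1\le2\nu N$, then the mean of $Q_{\lambda,\nu}$ is at least $\mathbf 1/(9N)$.

*Proof.* See Appendix B. ∎

**Theorem IV.3** (Above the threshold). If $\nu N\ge\ln N+6$, then for every channel, $C_\nu(\Phi)$ can be approximated to within $\varepsilon$, with probability $1-\eta$, in time $\operatorname{poly}(N,M,\varepsilon^{-1},\ln\eta^{-1})$. If all outputs are known to satisfy $\Phi(\psi)\succeq\gamma\mathbf 1$, the condition $\nu N\ge\ln(1/\gamma)+3$ also suffices.

*Proof.* Put $R=\ln N+3$. If $\rho_{k-1}\succeq\mathbf 1/(9N)$, then
$$0\le f_{\lambda_k}(\psi)\le D(\psi\|\rho_{k-1})\le\ln(9N)\le R.$$
In that case both Theorem III.3 and Lemma IV.2 apply to $\lambda_k$.

Consider first the process with exact samples. Let $\omega_k$ be the mean of $Q_{\lambda_k,\nu}$. The martingale $Z_k=\sum_{j\le k}(\psi_j-\omega_j)$ satisfies $\mathbb E\|Z_T\|_F^2\le w^2$. By Doob's inequality, with probability at least $0.99$ we have $\|Z_k\|_F\le10w$ for all $k$. On this event, induction with Lemma IV.2 gives
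$$S_k\succeq\Big(10w+\frac k{9N}\Big)\mathbf 1\succeq\frac{T_k}{9N}\mathbf 1\qquad\text{for all }k.$$

Now implement Step 2 by Algorithm 1 with total variation error $1/(100T)$. The exact and implemented processes can be coupled so that, with probability at least $0.98$, they agree and all their potentials have oscillation at most $R$.

Take $w=\lceil180^2N/\varepsilon^2\rceil$. By Lemma IV.1 and Markov's inequality, the selected value $G_\nu(\lambda_k)$ of the exact process is within $\varepsilon/2$ of $C_\nu(\Phi)$ with probability at least $0.9$. Theorem III.3 estimates it to within $\varepsilon/2$ with probability $0.99$. The median of $O(\ln\eta^{-1})$ runs gives the first claim.

For the second claim we may assume $\ln(1/\gamma)\le\ln N+3$. Then $0\le f_{\lambda_k}\le\ln(1/\gamma)$ holds for every iterate, and the same argument applies with $R=\ln(1/\gamma)$. ∎

**Remark IV.4** (Bit complexity). For rational data, polynomially many bits suffice. The eigenvalues of $\Phi(\mathbf 1)$ are at least $2^{-\mathrm{poly}}$, so $f_{\lambda_k}$ can be evaluated to exponential accuracy. Rounding then changes an acceptance decision only with exponentially small probability. Given these decisions, each sampled state is obtained from the Gaussian draws by polynomially many additions and normalizations.

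**Example IV.5** (Erasing half of the input space). Let $\Phi$ transmit an $N/2$-dimensional subspace perfectly and erase its orthogonal complement, and let $\nu N=\ln N+6$. The Haar ensemble achieves $(\frac12+o(1))\ln N$. Lemma V.2 below and Laplace's method give
$$\frac{C_\nu(\Phi)}{\ln N}\longrightarrow\max_{0<t<1}\Big\{t+\tfrac12\ln\big(4t(1-t)\big)\Big\}\approx0.613 .$$
The maximum is at $t=1/\sqrt2$, where $t$ is the weight of the input in the subspace. Such states have Haar probability $e^{-\Omega(N)}$. Thus Theorem IV.3 covers ensembles that uniform sampling needs exponential time to reach.

## V. Hardness Below the Threshold

Below the threshold, a Gibbs ensemble can condense into a small input subspace. Inside that subspace the smoothing has almost no effect, so we place a hard problem there. Throughout this section, $\nu=\nu(N)$ and $R=R(N)$ are positive rationals computable in time $\operatorname{poly}(N)$. Conditions on them are required for all large $N$.

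### A. Two building blocks

**Lemma V.1** (A hard measurement). From a graph with $m\ge3$ vertices one can compute, in polynomial time, a rational measurement channel $\Theta$ on $\mathbb C^n$ with $n=3m^3$, and rationals $b,\Delta$ with $n^{-3}\le\Delta\le b/3$ and $b\le1$. The function $g(v):=D(\Theta(v)\|\Theta(\mathbf 1/n))$ has the following properties.

1. $\Theta(\mathbf 1/n)$ is uniform, $0\le g\le1$, and $\int g\,\mathrm d\mu_n\le3\Delta$.
2. If the graph is not 3-colorable, then $g\le b$ everywhere.
3. If it is 3-colorable, some ensemble $p_*$ has mean $\mathbf 1/n$ and satisfies $\int g\,\mathrm dp_*\ge b+\Delta$ and $D(p_*\|\mu_n)\le n^2$.

*Proof.* See Appendix C. ∎

Let $\Pi$ project $\mathbb C^N$ onto its first $n<N$ coordinates. The *erasure extension* of a channel $\Xi$ on $\mathbb C^n$ is
$$\Xi^\uparrow(\rho):=\Xi(\Pi\rho\Pi)\oplus\operatorname{tr}[(\mathbf 1-\Pi)\rho].$$
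For a pure input put $t=\operatorname{tr}[\Pi\psi]$ and $v=\Pi\psi\Pi/t$, so that $\Xi^\uparrow(\psi)=t\,\Xi(v)\oplus(1-t)$.

Under $\mu$, the variables $t$ and $v$ are independent. The state $v$ has law $\mu_n$, and $t$ has law $\beta$ with density proportional to $t^{n-1}(1-t)^{N-n-1}$. Since $t\ge|\langle1|\psi\rangle|^2$, we have $\beta([x,1])\ge(1-x)^N$. For a continuous function $U$ on $[0,1]$, define
$$\Gamma(U):=\sup_P\big\{h(\mathbb E_Pt)-\mathbb E_Ph(t)+\mathbb E_PU(t)-\nu D(P\|\beta)\big\},$$
where $P$ ranges over probability measures on $[0,1]$.

**Lemma V.2** (Reduction to one dimension).

1. The supremum is attained at a measure $P$ with $\mathrm dP/\mathrm d\beta\propto e^{(d(t\|s)+U(t))/\nu}$, where $s=\mathbb E_Pt$.
2. If a state $\tau\succ0$ satisfies $\nu\ln\int e^{tD(\Xi(v)\|\tau)/\nu}\,\mathrm d\mu_n(v)\le U(t)$ for all $t$, then $C_\nu(\Xi^\uparrow)\le\Gamma(U)$.
3. If $(p_t)$ is a measurable family of ensembles on $\mathbb C^n$ with a common mean, and $P$ is as in part 1, then
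$$C_\nu(\Xi^\uparrow)\ge\Gamma(U)+\mathbb E_P\big[tI(p_t,\Xi)-\nu D(p_t\|\mu_n)-U(t)\big].$$
4. If $U$ is efficiently computable, $N$-Lipschitz and bounded by $N$, then $\Gamma(U)$ can be computed to within $\varepsilon$ in time $\operatorname{poly}(N,\varepsilon^{-1})$.

*Proof.* Put $J(s)=\nu\ln\int e^{(d(t\|s)+U(t))/\nu}\,\mathrm d\beta$. As in (2), $\Gamma(U)\le J(s)$ for all $s\in(0,1)$. The function $J$ diverges at both endpoints, so it has a minimizer $s$. There $J'(s)=0$ says that the tilted measure $P$ has mean $s$. Then $\mathbb E_Pd(t\|s)=h(s)-\mathbb E_Ph(t)$, and $P$ achieves $J(s)$. This proves part 1 and $\Gamma(U)=\min J$.

For part 2, apply (2) with $\sigma=s\tau\oplus(1-s)$, using $D(\Xi^\uparrow(\psi)\|\sigma)=d(t\|s)+tD(\Xi(v)\|\tau)$.

For part 3, draw $t\sim P$, then $v\sim p_t$, and then $\psi$ from $\mu$ conditioned on $(t,v)$. This ensemble has Holevo quantity $h(s)-\mathbb E_Ph(t)+\mathbb E_P[tI(p_t,\Xi)]$. Its relative entropy is $D(P\|\beta)+\mathbb E_PD(p_t\|\mu_n)$.

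For part 4, put $y=\ln\frac{1-s}s$. Then $J$ is 1-Lipschitz in $y$. Jensen's inequality gives $J(s)\ge d(n/N\|s)-N\ge|y|/N-N-1$, while $J(1/2)\le N+1$. So it suffices to search a polynomial grid with $|y|\le2N(N+1)$. On this range $d(t\|s)+U(t)$ is Hölder continuous in $t$, with exponent $1/2$ and a polynomial constant. We may therefore replace it by a step function on polynomially many intervals, whose $\beta$-measures are computable exactly. ∎

### B. Hardness results

**Theorem V.3** (Below the threshold). If $\nu N\le\ln N-\ln\ln N-9$, then approximating $C_\nu(\Phi)$ to within $N^{-2}$ is $\mathsf{NP}$-hard.

*Proof.* See Appendix D. ∎

Slightly further from the threshold, smoothing does not help even at constant accuracy.

**Theorem V.4** (Constant accuracy). Fix $\delta\in(0,1)$ and $\varepsilon>0$, and let $\nu N\le(1-\delta)\ln N$. Approximating $C_{\mathcal X}$ to within $100\varepsilon/\delta^2$ reduces in polynomial time to approximating $C_\nu$ to within $\varepsilon$.

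*Proof.* Let $\Omega$ be a channel with input dimension $m$. Take $N$ to be a sufficiently large polynomial in $m$, and an integer $k\in[N^{1-\delta/2},2N^{1-\delta/2}]$. Let $\Xi$ be the direct sum of $k$ copies of $\Omega$, which measures and outputs the block index. Its input dimension is $n=km$, and $\chi:=C_{\mathcal X}(\Xi)=\ln k+C_{\mathcal X}(\Omega)$.

Write $\Gamma_x$ for $\Gamma(U)$ with $U(t)=xt$. The optimal average output $\tau$ of $\Xi$ satisfies $D(\Xi(v)\|\tau)\le\chi$ for all $v$ [18]. Part 2 of Lemma V.2, and part 3 with $p_t$ independent of $t$, give
$$0\le\Gamma_\chi-C_\nu(\Xi^\uparrow)\le\chi-C_\nu(\Xi).$$
By Lemma II.2 with $r=1/N$, the right side is $O(mN^{-\delta/2}\ln^2N)$. It is therefore at most $\varepsilon$.

The function $x\mapsto\Gamma_x$ is convex and 1-Lipschitz, and $\Gamma_0\le\ln2$. At $x=\ln k$ we have $\nu N\le(1-\delta/2)x$. Taking $P$ to be $\beta$ conditioned on $t\ge\delta/4$ gives
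$$\Gamma_x\ge x\delta/4+\nu N\ln(1-\delta/4)\ge x\delta^2/16 .$$
By convexity, for large $N$ the slope is at least $\delta^2/32$ on $[\ln k,\infty)$. An estimate of $C_\nu(\Xi^\uparrow)$ determines $\Gamma_\chi$ to within $2\varepsilon$. Inverting numerically by part 4 of Lemma V.2 gives $\chi$ to within $100\varepsilon/\delta^2$. ∎

Harrow and Montanaro [3] rule out a polynomial-time algorithm for the minimum output entropy at some constant accuracy, unless 3-SAT instances of size $l$ can be solved in time $\exp(\sqrt l\operatorname{polylog}l)$. That quantity reduces to the Holevo capacity [2]. By Theorem V.4, the same conclusion holds for $C_\nu$ in this range.

**Theorem V.5** (Hardness of sampling). Let $\nu N\le R-1$ and $R\le N^{1/8}$. Suppose that a randomized polynomial-time algorithm, given $\Phi$ and $\lambda$ with $\operatorname{osc}f_\lambda\le R$, samples from $Q_{\lambda,\nu}$ to within total variation distance $1/4$, up to exponentially small rounding. Then $\mathsf{NP}=\mathsf{RP}$.

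*Proof.* Take $\Theta$ from Lemma V.1 for a large graph, and put $N=n^{14}$ and $\alpha=1/(128R)$. Let $\Phi=(1-\alpha)\operatorname{id}_N\oplus\,\alpha\Theta^\uparrow$. Let $\lambda$ be a rational multiple of $\Pi$ on the first summand and zero on the second. Choose the multiple so that, up to an additive constant that we drop,
$$f_\lambda(\psi)=R't+\alpha\big(tg(v)-h(t)\big),\qquad R-\tfrac12\le R'\le R-\tfrac14 .$$
Then $|f_\lambda-R't|\le\alpha$, so $\operatorname{osc}f_\lambda\le R$.

Restricting the integral to $t\ge t_1:=1/(4R)$ gives
$$G_\nu(\lambda)\ge R't_1-\alpha+\nu N\ln(1-t_1)\ge\frac1{16R}-\alpha .$$
For $t\le t_0:=1/(64R^2)$ we have $f_\lambda\le\frac1{64R}+\alpha$. Hence $Q_{\lambda,\nu}(t\le t_0)\le e^{-1/(32R\nu)}=o(1)$.

Given $t>t_0$, the state $v$ has density proportional to $e^{xg(v)}$, where $x=\alpha t/\nu\ge2^{-13}n^7$. If the graph is 3-colorable, the variational principle applied to $p_*$ gives $\ln\int e^{xg}\,\mathrm d\mu_n\ge x(b+\Delta)-n^2$. So $g(v)\le b+\Delta/2$ has conditional probability at most $e^{n^2-x\Delta/2}=o(1)$. If the graph is not 3-colorable, then $g(v)\le b$ always. One sample thus decides 3-colorability with bounded one-sided error. ∎

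## VI. Conclusion and Future Work

With the Haar reference ensemble, the smoothed Holevo capacity passes from randomized polynomial time to $\mathsf{NP}$-hardness, at inverse polynomial accuracy, inside the window
$$\ln N-\ln\ln N-9\ <\ \nu N\ <\ \ln N+6 .$$
Above it, the curvature of the space of pure states dominates the curvature of the output entropy of every channel. Below it, the optimal ensemble can condense into a subspace that encodes a hard problem.

We have not determined the second-order term of this threshold. We have also not optimized the polynomial running times, which are far from practical. Finally, our algorithm gives no upper bound on the unsmoothed capacity. It would be useful to find adaptive reference ensembles that preserve the curvature bound and reduce the smoothing error for natural families of channels.

## Appendix A: Proof of Theorem III.3

Write $f=f_\lambda$, $Q=Q_{\lambda,\nu}$ and $q=\mathrm dQ/\mathrm d\mu$. Since $R/\nu\le N$, any two values of $q$ differ by a factor at most $e^N$.

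*Continuity.* We use the argument of Alicki and Fannes [16]. If two pure states have trace distance $\delta$, then $\psi+\delta a=\psi'+\delta a'$ for some pure states $a,a'$. Applying (3) to these two decompositions gives
$$|f(\psi)-f(\psi')|\le\delta R+(1+\delta)h\Big(\frac\delta{1+\delta}\Big)\le(R+2)\sqrt\delta .$$
Call a pair *near* if $\delta\le N^{-2}$, and *far* otherwise. On a near pair, the values of $q$ differ by a factor at most $e$.

Let $K$ be the proposal kernel of Step 1. A proposal has $\delta\le r\|\zeta\|$, and $\mathbb Ee^{\|\zeta\|^2/4}=2^N$. So from any state, the proposal is far with probability at most $2^Ne^{-16B^2}$. The measure $\pi(\mathrm dx,\mathrm dy)=\mu(\mathrm dx)K(x,\mathrm dy)$ is unitarily invariant. It is symmetric, because any two pure states can be exchanged by a unitary.

*Spectral gap.* Let $\phi$ be bounded and measurable with $\int\phi\,\mathrm dQ=0$. Put
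$$\mathcal E_0=\iint(\phi(x)-\phi(y))^2q(x)\,\mathrm d\pi,\qquad\mathcal E=\frac12\iint(\phi(x)-\phi(y))^2\min\{q(x),q(y)\}\,\mathrm d\pi .$$
Extend $\phi$ to $\mathbb C^N\setminus\{0\}$ by scale invariance. Then $K\phi(x)=\mathbb E\phi(x+r\zeta)$ is smooth. Its derivative along a unit vector $u$ is
$$r^{-1}\,\mathbb E\big[(\phi(x+r\zeta)-\phi(x))\operatorname{Re}\langle u|\zeta\rangle\big].$$
Cauchy–Schwarz gives $\int|\nabla K\phi|^2\,\mathrm dQ\le r^{-2}\mathcal E_0$, and Jensen's inequality gives $\int(\phi-K\phi)^2\,\mathrm dQ\le\mathcal E_0$. The constant in Corollary III.2 is at most $B$, so
$$\operatorname{Var}_Q(\phi)\le2(1+Br^{-2})\,\mathcal E_0\le130B^7\mathcal E_0 .$$

Near pairs contribute at most $2e\,\mathcal E$ to $\mathcal E_0$. For far pairs, use
$$(\phi(x)-\phi(y))^2q(x)\le2\phi(x)^2q(x)+2e^N\phi(y)^2q(y)$$
and the symmetry of $\pi$. Their contribution is at most $4(2e)^Ne^{-16B^2}\operatorname{Var}_Q(\phi)$, which is at most $\operatorname{Var}_Q(\phi)/(260B^7)$. Therefore $\operatorname{Var}_Q(\phi)\le1500B^7\mathcal E$.

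Algorithm 1 is a lazy chain, reversible for $Q$, with Dirichlet form $\mathcal E/2$. Its spectral gap is thus at least $1/(3000B^7)$. The initial $\chi^2$-divergence is at most $e^N$. After $k$ steps, the total variation distance is at most $\exp(N/2-k/(3000B^7))$.

*Estimation.* The gradient is estimated by averaging $\Phi(\psi)$ over independent samples. For the free energy, we use
$$G_\nu(\lambda)=\int_0^1\Big(\int f\,\mathrm dQ_{\lambda,\nu/s}\Big)\,\mathrm ds .$$
The integrand is non-decreasing in $s$ and varies by at most $R$. A Riemann sum with $J$ points therefore has error at most $R/J$. The sampler applies to each $Q_{\lambda,\nu/s}$, since $\nu/s\ge\nu$. By Hoeffding's inequality, one sample at each of $J=O((1+R/\varepsilon)^2\ln(2/\eta))$ points suffices. ∎

## Appendix B: Proof of Lemma IV.2

Fix a pure state $u$, and put $t=\operatorname{tr}[\psi u]$ and $R=\operatorname{osc}f_\lambda$. A Haar state can be written as
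$$|\psi\rangle=\frac{|\xi\rangle+z|u\rangle}{\sqrt{1+|z|^2}} .$$
Here $|\xi\rangle$ is a uniform unit vector orthogonal to $|u\rangle$, the phase of $z$ is uniform, and $t=|z|^2/(1+|z|^2)$ has density proportional to $(1-t)^{N-2}$. These three variables are independent. Let $m(t)$ be the conditional expectation of $e^{f_\lambda/\nu}$ given $t$.

Take $t<t'\le1/N$. Given $z$, draw $z'$ on the larger circle corresponding to $t'$, according to the Poisson kernel at $z$. Keep $\xi$ fixed, and call the resulting state $\psi'$. The phase of $z'$ is again uniform, and $\mathbb E[z'\,|\,z]=z$. Hence
$$\mathbb E[\psi'\,|\,\psi]=(1-\tau)\psi+\tau u,\qquad\tau=\frac{|z'|^2-|z|^2}{1+|z'|^2}\le\frac1N .$$
We have $\tau R+h(\tau)\le(R+\ln N+1)/N\le2\nu$. By (3), $\mathbb E[f_\lambda(\psi')\,|\,\psi]\ge f_\lambda(\psi)-2\nu$. Jensen's inequality then gives $m(t')\ge e^{-2}m(t)$.

Since $(1-1/N)^{N-2}\ge e^{-1}$, the density $\varrho$ of $t$ under $Q_{\lambda,\nu}$ satisfies $\varrho(t')\ge e^{-3}\varrho(t)$ whenever $t<t'\le1/N$. Comparing the intervals $[0,y/N]$ and $[y/N,1/N]$ gives
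$$Q_{\lambda,\nu}(Nt>y)\ge\frac{1-y}{1+(e^3-1)y},\qquad0<y<1 .$$
Integrating over $y$ shows that the mean of $Nt$ is at least $(2e^3+1)/(e^3-1)^2>1/9$. ∎

## Appendix C: Proof of Lemma V.1

Form a new graph on the $n=3m^3$ triples $(a,i,c)\in[m^2]\times[m]\times\mathbb Z_3$. Join $(a,i,c)$ and $(a',i',c')$ if $a=a'$ and $i\ne i'$, unless $c=c'$ and $i,i'$ are adjacent in the given graph. The edge set $E$ satisfies $0<|E|\le3mn/2$.

Cliques have size at most $m$, and those of size $m$ correspond to proper 3-colorings. If a proper coloring exists, its three cyclic shifts in each of the $m^2$ copies partition the vertices into $m$-cliques.

For $e=\{j,l\}\in E$, let $X_e=|j\rangle\langle l|+|l\rangle\langle j|$, and put $\theta=1/(2m)$. Let $\Theta$ be the measurement with the $2|E|$ effects $(\mathbf 1\pm\theta X_e)/(2|E|)$. Then $\Theta(\mathbf 1/n)$ is uniform, and
$$g(v)=\frac1{|E|}\sum_e\varphi(\theta\operatorname{tr}[vX_e]),\qquad\varphi(y)=\sum_{k\ge1}\frac{y^{2k}}{2k(2k-1)} .$$
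Put $q(\rho)=\sum_e\operatorname{tr}[\rho X_e]^2$ and $c_0=\theta^2/(2|E|)$. Since $y^2/2\le\varphi(y)\le(1+y^2)y^2/2$ for $|y|\le1$,
$$c_0q\le g\le c_0(1+\theta^2)q .$$
Set
$$\Delta=\frac{c_0}{m^2},\qquad b=c_0\Big(2-\frac2{m-1}+\frac1{2m^2}\Big).$$
Then $\Delta\ge1/(36m^8)\ge n^{-3}$ and $3\Delta\le b\le1$.

The Motzkin–Straus theorem [17] states that the maximum of $\sum_{\{j,l\}\in E}x_jx_l$ over probability vectors is $\frac12(1-1/\omega)$, where $\omega$ is the clique number. Thus
$$q(v)\le4\sum_{\{j,l\}\in E}|v_j|^2|v_l|^2\le2(1-1/\omega).$$
This gives $g\le1$, and it gives $g\le b$ when $\omega\le m-1$. Also $\int q\,\mathrm d\mu_n\le4|E|/(n(n+1))\le2/m^2$. Parts 1 and 2 follow.

For part 3, choose a random clique from the partition. Let $v$ be the uniform superposition of its vertices with independent random signs. Then $q(v)=2-2/m$ and $\mathbb Ev=\mathbf 1/n$. Let $p_*$ be the law of a uniform state from the $r$-cap around $v$, with $r=1/(8m^2)$. Its mean is $\mathbf 1/n$, and $D(p_*\|\mu_n)\le n\ln(8m^2)\le n^2$. Since $q$ is a convex quadratic form and $\operatorname{tr}X_e=0$,
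$$\int g\,\mathrm dp_*\ge c_0(1-r)^2\Big(2-\frac2m\Big)\ge c_0\Big(2-\frac2m-\frac1{2m^2}\Big)\ge b+\Delta .\qquad∎$$

## Appendix D: Proof of Theorem V.3

We reduce from 3-colorability. Adding isolated vertices, we may assume that $m$ exceeds any given absolute constant. Take $\Theta$ from Lemma V.1, and set
$$N=n^{14},\qquad\ell=\ln N,\qquad\Xi=\big(1-\tfrac1n\big)\operatorname{id}_n\oplus\,\tfrac1n\Theta,\qquad\Phi=\Xi^\uparrow .$$
With $\tau=\Xi(\mathbf 1/n)$ and $a=(1-\frac1n)\ln n$, we have $D(\Xi(v)\|\tau)=a+g(v)/n$. Define
$$U(t)=at+V(t),\qquad V(t)=\nu\ln\big(1-\kappa+\kappa e^{bt/(n\nu)}\big),\qquad\kappa=3\Delta/b .$$
Then $V(0)=0$, $0\le V'\le b/n$, and $V(t)\le\nu\kappa(e^{bt/(n\nu)}-1)$.

If the graph is not 3-colorable, then $e^{xg}\le1+(g/b)(e^{xb}-1)$ for $x\ge0$. Part 2 of Lemma V.2 gives $C_\nu(\Phi)\le\Gamma(U)$.

We show that $C_\nu(\Phi)\ge\Gamma(U)+6N^{-2}$ if the graph is 3-colorable. Since $\Gamma(U)$ is efficiently computable, this proves the theorem.

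Let $P$ and $s$ be as in part 1 of Lemma V.2, and put $t_0=n^{-7}$. Apply part 3 with $p_t=p_*$ for $t>t_0$ and $p_t=\mu_n$ otherwise. For $t>t_0$ the integrand is at least $t\Delta/n-\nu n^2$. This is at least $t\Delta/(2n)$, because $t\Delta/n\ge n^{-11}$ and $\nu n^2\le\ell n^{-12}$. For $t\le t_0$ the integrand is at least $-V(t)$. Therefore
$$C_\nu(\Phi)-\Gamma(U)\ge\frac\Delta{2n}\,\mathbb E_P[t\,1_{t>t_0}]-\mathbb E_P[V(t)\,1_{t\le t_0}].\tag{5}$$

The density of $P$ is proportional to $t^{n-1}e^{\phi(t)/\nu}$, where
$$\phi(t)=d(t\|s)+U(t)+L\ln(1-t),\qquad L=\nu(N-n-1)\le\ell-\ln\ell-9 .$$
Put $A=a+\ln\frac{1-s}s-L$. Differentiation gives
$$|\phi'(t)-A-\ln t|=\Big|V'(t)-\ln(1-t)-\frac{Lt}{1-t}\Big|\le2\qquad\text{for }0<t\le1/\ell .\tag{6}$$

*Case 1: $A\ge\ln\ell+5$.* Put $A'=A-\ln\ell-4\ge1$. Integrating (6), we find
$$\phi(t)-\phi(0)\ge\frac{A'}{2\ell}\quad\text{on }\Big[\frac1{2\ell},\frac1\ell\Big],\qquad\phi(t)-\phi(0)\le t_0(A+1)\le\frac{A'}{4\ell}\quad\text{on }[0,t_0].$$
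Comparing the masses of these two intervals gives
$$P(t\le t_0)\le(2\ell t_0)^ne^{-1/(4\ell\nu)}\le e^{-N/(4\ell^2)}.$$
So (5) is at least $n^{-11}/4-e^{-N/(4\ell^2)}\ge6N^{-2}$.

*Case 2: $A<\ln\ell+5$.* Since $a\ge\ln n-0.1$, we get $\ln\frac{1-s}s<\ln(N/n)-3.9$. Hence $\mathbb E_Pt=s\ge40n/N$.

By (6), $\phi'\le\ln\ell+7-\ell/2\le-\ell/3$ on $(0,t_0]$. Conditioned on $t\le t_0$, the variable $t/\nu$ thus has a non-increasing likelihood ratio with respect to the Gamma law of shape $n$ and rate $\ell/3$. It is therefore stochastically dominated by that law. Using $\nu\le\ell/N$, we obtain
$$\mathbb E_P[t\,1_{t\le t_0}]\le\frac{3n\nu}\ell\le\frac{3n}N,$$
$$\mathbb E_P[V(t)\,1_{t\le t_0}]\le\nu\kappa\Big(\Big(1-\frac{3b}{n\ell}\Big)^{-n}-1\Big)\le\frac{4\nu\kappa b}\ell\le\frac{12\Delta}N .$$
So (5) is at least $(\frac{37}2-12)\Delta/N\ge6N^{-2}$. ∎
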